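# Socially Fair Policies from a Sample of Stakeholders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic Markov decision processes whose stakeholders are too numerous to consult, so that a policy must be chosen from the reward functions of a random panel. We ask how large the panel must be to keep the proportional guarantee of Nash social welfare for every group in the population, however small, with no additive error. For $S$ states, $A$ actions, approximation factor $1+\varepsilon$ and failure probability $\delta$, the worst-case answer is $\Theta(SA\log(SA/\delta)/\varepsilon^2)$. The upper bound does not depend on the population size, the horizon, or the scale of the rewards. Maximizing the Nash welfare of the panel does not attain it. That policy needs $\Omega(S^2A^2)$ members for any constant factor, even when mixed with a default policy. Our main rule instead averages policies with weights proportional to their Nash welfare. Its analysis rests on a sharp leave-one-out inequality and covers all nonnegative concave utilities. We also attain the optimal order with one convex program, and show that fairness in expectation over the panel still needs $(SA)^{1-o(1)}$ members.

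## 1 Introduction

A policy for distributing vaccines or scheduling health outreach affects far more people than its designer can interview. Mandal and Gan [MG22] model such problems by an MDP with one reward function per stakeholder, and argue on axiomatic grounds for maximizing Nash social welfare. They show that the resulting policy $\pi^\star$ gives each of the $n$ agents at least a $1/n$ fraction of her value under the max-min fair policy. Their proof establishes that

$$\sum_{i=1}^n \frac{V^{\pi}(r_i)}{V^{\pi^\star}(r_i)}\le n\qquad\text{for every policy }\pi. \tag{1}$$

This inequality also protects groups. No group forming a fraction $\alpha$ of the agents can find a policy that multiplies all its members' values by more than $1/\alpha$.

However, (1) only covers the agents whose rewards enter the Nash product. An agent who was not asked may receive nothing. Is there a version of (1) for absent agents? And how many agents must be asked before (1) nearly holds for everyone?

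Two features make these questions difficult. The ratios in (1) are unbounded. Moreover, a good approximation of the welfare says little about small groups, since halving the values of a fraction $\alpha$ of the agents changes the average log-welfare by only $\alpha\ln 2$.

### 1.1 Contributions

We determine the worst-case panel size up to an absolute constant. Let $D<SA$ be the dimension of the set of occupancy vectors.

- We study the *Nash centroid*, the average of all occupancy vectors weighted by their Nash welfare. Suppose each agent is evaluated at the centroid computed without her. Then (1) still holds with $n+D$ in place of $n$, and this is sharp.
- Averaging the centroids of disjoint subpanels gives (1) for the whole population within a factor $1+\varepsilon$, using $O(D\log(D/\delta)/\varepsilon^2)$ agents. We prove a matching lower bound for all rules.
- The Nash policy of the panel needs quadratically many agents. Mixing it with a default policy does not help, but adding phantom agents to the Nash product restores the optimal order.
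- If fairness is only required in expectation over the panel, a nearly linear number of agents is still necessary.

| Rule | Guarantee | Panel size |
|---|---|---|
| Averaged Nash centroids | $\mathrm{PF}\le1+\varepsilon$ | $O(D\log(D/\delta)/\varepsilon^2)$ |
| Nash policy with phantom agents | $\mathrm{PF}\le1+\varepsilon$ | $O(SA\log(SA/\delta)/\varepsilon^2)$ |
| Any rule | $(1+\varepsilon)$-core | $\Omega(SA\log(SA/\delta)/\varepsilon^2)$ |
| Nash policy mixed with a default | constant-factor core | $\Omega(S^2A^2)$ |
| Any rule, in expectation over the panel | constant-factor core | at least $(SA)^{1-o(1)}$ |

*Table 1: Summary of results. Proportional fairness (PF) and the core are defined in Section 2.1. The first implies the second.*

### 1.2 Related Work

**Fairness in Sequential Decision-Making.** Fair objectives have been studied in bandits [HMS21] and MDPs [SWZ20, MG22] for a fixed list of agents. There the unknown quantity is the environment, whereas here it is the population. Alamdari et al. [AEP24] aggregate a known list of reward functions using volumes in the occupancy polytope.

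**Proportionality from Samples.** The link between Nash welfare, proportional fairness and the core is developed in [FGM16, EKPS22]. Sampling guarantees are known for proportional clustering [CFLM19, MS20], committee elections [Keh26], and lotteries that few agents reject [TG26]. The closest work is that of Brustle et al. [BFPV25], who transfer the approximate core of a budgeting problem from a panel to the population. Their guarantee has additive slack in the size of the group, so it does not protect groups smaller than the slack. To our knowledge, no tight bound was known without such slack. Theorem 5 shows that a guarantee covering every policy that is fair on the panel cannot give one.

**Portfolio Selection.** For linear utilities on a simplex, the Nash centroid is Cover's universal portfolio [Cov91]. Our proof of Theorem 1 differentiates the shrinking argument that Blum and Kalai [BK99] use to bound its regret. Our phantom agents amount to the logarithmic barrier used for portfolios in [AH06]. First-order portfolio methods such as [OLL17] have regret $\tilde O(\sqrt{Dm})$ over $m$ rounds, which suggests our rate on the simplex. These regret bounds concern logarithmic welfare, whereas we control the ratios in (1) for all comparison policies at once.

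**Stability and Distribution Estimation.** Converting leave-one-out inequalities into expected risk bounds is classical [FW02]. Regularization is known to succeed in some convex problems where empirical optimization fails [SSSS09]. High-probability bounds for stable algorithms, such as [BKZ20], are additive, and we need a relative bound. When each agent rewards a single outcome, our rules reduce to add-constant estimators of a distribution, whose risks are studied in [KOPS15].

## 2 Preliminaries

We consider an episodic MDP with $S$ states, $A$ actions and horizon $H$. Its transitions are known until Section 5. Policies may be randomized and non-stationary. The *occupancy vector* of a policy $\pi$ is

$$q^\pi(s,a)=\sum_{h=1}^H\Pr\nolimits_\pi(s_h=s,\ a_h=a).$$

The occupancy vectors form a polytope $\mathcal Q$ of dimension $D\le SA-1$, and we assume $D\ge1$. A policy with a given occupancy vector can be found by linear programming. We therefore identify policies with points of $\mathcal Q$, and averages of policies are taken in $\mathcal Q$.

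**Utilities.** An agent with reward function $r\ge0$ has value $V^\pi(r)=\langle r,q^\pi\rangle$. More generally, a *utility* is a continuous concave function $v:\mathcal Q\to[0,\infty)$ that is not identically zero. Such a function is positive on the relative interior of $\mathcal Q$. The Nash welfare of a list $N$ of utilities is $\mathrm{NW}_N(q)=\prod_{v\in N}v(q)$, and a *Nash policy* of $N$ maximizes it.

Theorems 1 and 3 hold for every compact convex set $\mathcal Q$ of dimension $D$. If rewards are linear in known features, we may replace $\mathcal Q$ by its image under the feature map. Then $D$ is at most the number of features.

**Panels.** A *population* $\mu$ is a finitely supported distribution over utilities, such as the uniform distribution on $n$ agents. A *panel* of size $m$ consists of $m$ independent draws from $\mu$. A *rule* maps the panel to a policy, possibly at random, without knowing $\mu$.

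### 2.1 Fairness Guarantees

The *proportional fairness* of a policy $q$ is

$$\mathrm{PF}(q)=\max_{u\in\mathcal Q}\ \mathbb E_{v\sim\mu}\left[\frac{v(u)}{v(q)}\right],$$

with $\mathrm{PF}(q)=\infty$ if some agent has $v(q)=0$. We always have $\mathrm{PF}\ge1$. Inequality (1) says that the Nash policy of the whole population attains this value.

A group $G$ of positive mass *blocks $q$ by a factor $c$* if some $u\in\mathcal Q$ satisfies

$$\mu(G)\,v(u)>c\,v(q)\qquad\text{for all }v\in G.$$

In words, each member would be more than $c$ times better off if the group ran $u$ in its own share of the episodes. The policy $q$ is in the *$c$-core* if no group blocks it by a factor $c$.

Averaging over $G$ shows that $\mathrm{PF}(q)\le c$ implies membership in the $c$-core. We prove upper bounds for PF and lower bounds for the core, so each bound applies to both notions.

## 3 Leave-One-Out Analysis

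For a list $N$ of utilities, define the *Nash centroid*

$$\bar q_N=\frac1{Z_N}\int_{\mathcal Q}q\,\mathrm{NW}_N(q)\,dq,\qquad Z_N=\int_{\mathcal Q}\mathrm{NW}_N(q)\,dq,$$

where $dq$ is $D$-dimensional volume. Like the Nash policy, it is unchanged when agents are permuted or utilities are rescaled. For the empty list, $\bar q_\emptyset$ is the ordinary centroid of $\mathcal Q$.

**Theorem 1.** *For every list $N=(v_1,\dots,v_n)$ of utilities and every $u\in\mathcal Q$,*

$$\sum_{i=1}^n\frac{v_i(u)}{v_i(\bar q_{N\setminus i})}\le n+D.$$

*Proof.* For $0<t<1$, the set $(1-t)\mathcal Q+tu$ lies in $\mathcal Q$. Integrate the Nash welfare over this set and use concavity:

$$\begin{aligned}
Z_N&\ge(1-t)^D\int_{\mathcal Q}\prod_{i=1}^n\big((1-t)v_i(q)+t\,v_i(u)\big)\,dq\\
&\ge(1-t)^{n+D}Z_N+t(1-t)^{n+D-1}\sum_{i=1}^n v_i(u)Z_{N\setminus i}.
\end{aligned}$$

The second line expands the product and drops nonnegative terms. Subtract the first term, divide by $t$, and let $t\to0$. This gives

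$$\sum_i v_i(u)Z_{N\setminus i}\le(n+D)Z_N.$$

Finally, $Z_N/Z_{N\setminus i}$ is the mean of $v_i$ under the density proportional to $\mathrm{NW}_{N\setminus i}$. By Jensen's inequality it is at most $v_i(\bar q_{N\setminus i})$. ∎

The bound is attained. Let $\mathcal Q$ be the simplex on $D+1$ outcomes, and suppose $n_z$ agents reward only outcome $z$. Then $\bar q_N(z)=(n_z+1)/(n+D+1)$. If $u$ selects an outcome with $n_z\ge1$, the sum equals $n+D$.

**Corollary 2.** *Let $N$ be a list of $k\ge0$ utilities and let $u\in\mathcal Q$.*

*(a) Every utility $v$ satisfies $v(u)\le(k+D+1)\,v(\bar q_N)$.*

*(b) If $N$ is a panel drawn from $\mu$, then*
$$\mathbb E_N\,\mathbb E_{v\sim\mu}\left[\frac{v(u)}{v(\bar q_N)}\right]\le1+\frac D{k+1}.$$

*Proof.* Apply Theorem 1 to $N$ together with $v$. For (a), keep only the term of $v$. For (b), note that the $k+1$ terms have the same expectation. ∎

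By (b) and Jensen's inequality, the centroid loses at most $\ln(1+D/(k+1))$ in expected average log-welfare. The usual conversion of Cover's regret bound gives an extra factor $\log k$.

No rule can improve the coefficient $D$ in (b). For single-outcome agents with frequencies $p$, an output $\hat q$, and $u=p$, the left side is $1+\mathbb E\,\chi^2(p\,\|\,\hat q)$. For fixed $D$, the minimax $\chi^2$ risk is $(1+o(1))D/k$ as $k\to\infty$ [KOPS15].

## 4 Learning from a Panel

Corollary 2(b) fixes the comparison policy before the panel is drawn. A blocking group chooses it afterwards, so we need a bound for all $u$ at once.

> **Algorithm 1: Averaged Nash Centroids**
>
> **Input:** a panel of size $m=kB$.
> 1. Split the panel, in the order drawn, into lists $N_1,\dots,N_B$ of size $k$.
> 2. Compute the Nash centroid $\bar q_{N_b}$ of each list.
> 3. Return $\hat q=\frac1B\sum_{b=1}^B\bar q_{N_b}$.

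**Theorem 3.** *For every population, the output of Algorithm 1 satisfies*

$$\mathbb E\big[\mathrm{PF}(\hat q)^B\big]\le(D+1)\Big(1+\frac D{k+1}\Big)^B.$$

*Hence, for $\varepsilon,\delta\in(0,1]$, a panel of at most $14D\ln((D+1)/\delta)/\varepsilon^2$ agents gives $\mathrm{PF}(\hat q)\le1+\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $c=1+D/(k+1)$. For each utility $v$ define

$$h(v)=\mathbb E_{N_1}\left[\frac1{v(\bar q_{N_1})}\right],\qquad W(v)=\frac1{h(v)\,v(\hat q)}.$$

The function $h$ is deterministic, and it is finite by Corollary 2(a). Corollary 2(b) gives

$$\mathbb E_v[v(u)h(v)]\le c\qquad\text{for all }u\in\mathcal Q. \tag{2}$$

Concavity and the AM–GM inequality give $v(\hat q)^B\ge\prod_b v(\bar q_{N_b})$. Since the lists are independent,

$$\mathbb E\big[W(v)^B\big]\le1\qquad\text{for each fixed }v. \tag{3}$$

Now fix the panel and any $u$. By Hölder's inequality,

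$$\begin{aligned}
\Big(\mathbb E_v\frac{v(u)}{v(\hat q)}\Big)^B
&=\big(\mathbb E_v[v(u)h(v)W(v)]\big)^B\\
&\le\big(\mathbb E_v[v(u)h(v)]\big)^{B-1}\,\mathbb E_v\big[v(u)h(v)W(v)^B\big]\\
&\le c^{B-1}(D+1)\,\mathbb E_v\big[v(\bar q_\emptyset)h(v)W(v)^B\big].
\end{aligned}$$

The last step uses (2) and Corollary 2(a) for the empty list. The final expression does not involve $u$, so it bounds $\mathrm{PF}(\hat q)^B$. By (3) and (2), its expectation is at most $(D+1)c^B$.

Markov's inequality now gives $\mathrm{PF}(\hat q)\le c\,((D+1)/\delta)^{1/B}$ with probability at least $1-\delta$. Take $k=\lfloor3D/\varepsilon\rfloor$ and $B=\lceil3\ln((D+1)/\delta)/\varepsilon\rceil$. The bound is then at most $e^{2\varepsilon/3}\le1+\varepsilon$, and $kB$ is at most the stated size. ∎

Whatever panel is drawn, Corollary 2(a) gives every agent at least a $1/(k+D+1)$ fraction of her optimal value. The rule can also be made anonymous by averaging over all orders of the panel. This preserves the moment bound because $\mathrm{PF}^B$ is convex.

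### 4.1 Lower Bound on the Panel Size

We say that an MDP has *$d$ outcomes* if it has $d$ designated state-action pairs such that each episode visits the set exactly once, and every distribution on the set is produced by some policy. With rewards supported on these pairs, a policy is just a distribution $w$ over outcomes.

One example has a single state, $H=1$ and $A=d$, so that $D=d-1$. For general $S,A\ge2$ and $H\ge1+\log_2S$, arrange $S-1$ states in a balanced binary tree with deterministic edges, starting at the root. Every other action at these states is an outcome and leads to an absorbing state. This gives

$$d=(S-1)(A-1)+1\ge SA/4.$$

All our lower bounds use rewards in $\{0,1\}$.

**Theorem 4.** *Consider an MDP with $d\ge2$ outcomes, and let $0<\varepsilon\le1/4$ and $0<\delta\le1/100$. Suppose that, for every population, a rule outputs a policy in the $(1+\varepsilon)$-core with probability at least $1-\delta$. Then its panel size is $\Omega(d\ln(d/\delta)/\varepsilon^2)$.*

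The proof, in Appendix A, pairs the outcomes and makes one in each pair slightly more popular. A policy can afford to cover both possibilities in only half of the pairs, and it must guess all the others correctly.

### 4.2 The Nash Policy of the Panel

The Nash policy of the panel may give zero to an absent agent. The obvious remedy is to mix it with a default policy that gives everyone something. This remedy needs a much larger panel than Algorithm 1.

**Theorem 5.** *Consider an MDP with $d$ outcomes. Fix a default policy $q^\circ$, a factor $c\ge1$, and a panel size $1\le m\le(d/(123c))^2$. There is a population for which the following holds with probability at least $3/4$. For every Nash policy $q^\star$ of the panel and every $\gamma\in[0,1]$, the policy $(1-\gamma)q^\star+\gamma q^\circ$ is outside the $c$-core.*

In the instance, the members of a minority share one good outcome, and each also likes a private outcome. The majority is indifferent within blocks of outcomes. The Nash policy uses this freedom to give the sampled minority members their private outcomes. They then appear well served, so the shared outcome gets no weight, although the rest of the minority depends on it. The details are in Appendix B.

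A different modification works. Let $\mathcal Z$ be the set of state-action pairs that some policy visits with positive probability. A *phantom* for $z\in\mathcal Z$ is an agent with reward one at $z$ and zero elsewhere.

**Theorem 6.** *Suppose all utilities are values of nonnegative reward functions, and let $p\ge1$ be an integer. Add $40p$ phantoms for each $z\in\mathcal Z$ to a panel of size $m$, and let $\hat q$ be the Nash policy of the enlarged list. Then*

$$\mathbb E\big[\mathrm{PF}(\hat q)^p\big]\le2SA\Big(1+\frac{40pSA}m\Big)^p.$$

*In particular, for $\varepsilon,\delta\in(0,1]$, take $p=\lceil3\ln(2SA/\delta)/\varepsilon\rceil$ and $m\ge120pSA/\varepsilon$. Then $\mathrm{PF}(\hat q)\le1+\varepsilon$ with probability at least $1-\delta$.*

This rule is less general than Algorithm 1, but it needs no integration. It solves the concave program of [MG22] with a logarithmic barrier added. The proof is in Appendix C and has three parts.

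1. We reduce the maximum over policies to one ratio for each state-action pair.
2. We write the $p$-th moment of this ratio as a sum over the ways of leaving out $p$ agents.
3. We bound the effect of leaving them out through an orthogonal projection, whose diagonal the phantoms keep small.

### 4.3 A Weaker Notion of Fairness

One could ask only that the expected policy $\mathbb E[\hat q]$ be fair. This helps on the instances of Theorem 4, where following a single random agent is exactly fair in expectation. In the worst case it helps very little.

**Theorem 7.** *For every $c\ge1$ there is a constant $C$ with the following property. Let $m\ge2$, and consider an MDP with $d\ge m\exp(C\sqrt{\ln m})$ outcomes. For every rule with panel size $m$, there is a population for which $\mathbb E[\hat q]$ is outside the $c$-core.*

The proof, in Appendix D, hides each group's shared outcome among decoys. Finding one requires many panel members from the same group.

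## 5 Discussion and Future Work

**Unknown Transitions.** Learning the MDP costs episodes but no additional panel members. Suppose rewards lie in $[0,1]$ and every agent has optimal value at least $\kappa>0$. Jin et al. [JKSY20] give a reward-free procedure that uses $\mathrm{poly}(S,A,H,1/\xi,\log(1/\delta))$ episodes. With probability $1-\delta$, it returns a model in which the value of every policy, under every such reward, is correct within $\xi$.

Let $\varepsilon\le1/2$, and choose $k$ and $B$ as in Theorem 3 for dimension $SA-1$. Set $\xi=\varepsilon\kappa/(2(k+SA))$ and run Algorithm 1 in the estimated model. By Corollary 2(a), each agent's estimated value is at least $\xi/\varepsilon$. Every estimation error is thus at most an $\varepsilon$ fraction of that value. Hence the true PF is at most $(1+2\varepsilon)/(1-\varepsilon)$ with probability at least $1-2\delta$.

**Conclusion.** The group guarantee of Nash welfare can be obtained from a panel whose size is nearly linear in the dimension of the problem, although the panel's own Nash policy does not provide it. We have not determined the leading constant in Theorem 3. For constant-factor fairness in expectation, the panel size lies between $SA\,e^{-O(\sqrt{\log SA})}$, by Theorem 7, and $O(SA)$, by Corollary 2(b) and Jensen's inequality. Its exact order is open. It would also be useful to obtain the feature-dimension bound of Theorem 3 from a single convex program.

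# Appendix

## A Proof of Theorem 4

Let $J=\lfloor d/2\rfloor$ and $\beta=2\varepsilon$. Label $2J$ outcomes by $(j,s)\in[J]\times\{\pm1\}$, and draw $\sigma\in\{\pm1\}^J$ uniformly. In the population $\mu_\sigma$, the agents who reward only $(j,s)$ have mass $(1+\beta s\sigma_j)/(2J)$.

**The policy must guess half of the signs.** Given an output $w$, put $x_{j,s}=2J(1+\varepsilon)w_{j,s}$. Membership in the $(1+\varepsilon)$-core requires

$$x_{j,s}\ge1+\beta s\sigma_j\qquad\text{for all }j,s. \tag{4}$$

Call pair $j$ *hedged* if both of its entries are at least $1+\beta$. If (4) holds for some $\sigma$, each pair has sum at least $2$, and each hedged pair has sum at least $2+2\beta$. The total is at most $2J(1+\varepsilon)$, so at most $J/2$ pairs are hedged. On every other pair, at most one value of $\sigma_j$ satisfies (4).

**Most signs remain uncertain.** Let $X_j$ be the difference between the panel counts of $(j,+1)$ and $(j,-1)$. Given the panel and the randomness of the rule, the signs are independent. Since $\ln\frac{1+\beta}{1-\beta}\le3\beta$, each value of $\sigma_j$ has posterior probability at least $\frac12e^{-3\beta|X_j|}$.

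Given $\sigma$, the variable $X_j$ has mean $\pm\beta m/J$ and variance at most $m/J$. With $\tau=\beta^2m/J$, this gives $\mathbb E[\beta|X_j|]\le\tau+\sqrt\tau$. Put $L=24(\tau+\sqrt\tau)$. Applying Markov's inequality twice shows that, with probability at least $1/2$, at most $J/4$ pairs have $3\beta|X_j|>L$.

On this event, success requires guessing at least $J/4$ independent signs, each with error probability at least $e^{-L}/2$. Therefore

$$\delta\ge\tfrac12\big(1-\exp(-Je^{-L}/8)\big).$$

It follows that $Je^{-L}/8\le-\ln(1-2\delta)\le3\delta$. Since $J/\delta\ge100$,

$$24(\tau+\sqrt\tau)\ge\ln\frac J{24\delta}\ge0.3\ln\frac J\delta .$$

The right side exceeds one, so $\tau=\Omega(\ln(J/\delta))$. Substituting in $m=\tau J/(4\varepsilon^2)$ completes the proof. ∎

## B Proof of Theorem 5

**The population.** Let $J=\lceil\sqrt m\rceil$ and $b=\lfloor60c\rfloor+1$. Then $Jb+1\le123c\sqrt m\le d$. Let $0$ be an outcome with probability at most $1/d$ under the default policy. From the other outcomes, form $J$ disjoint blocks of size $b$. Put $\alpha=1/(10J)$.

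- With probability $1-\alpha$, an agent is in the *majority*. She rewards every outcome in a uniformly chosen block.
- With probability $\alpha$, she is in the *minority*. She rewards outcome $0$ and one private outcome, chosen uniformly from the $Jb$ block outcomes.

Let $M_j$ and $n_j$ count the majority and minority panel members associated with block $j$, and define

$$Y=\sum_{j=1}^J\frac{n_j^2}{M_j+1}.$$

**If $Y<1/2$, every Nash policy ignores outcome $0$.** Let $w^\star$ be a Nash policy, and let $V_i>0$ be the value of panel member $i$. The optimality conditions state that

$$\sum_i\frac{r_i(z)}{V_i}\le m\quad\text{for every outcome }z,\quad\text{with equality if }w^\star_z>0. \tag{5}$$

Consider a minority member $i$ whose private outcome $z$ lies in block $j$. Let $W_j$ be the total weight of that block. Condition (5) gives $V_i\ge1/m$ and $W_j\ge M_j/m$.

Moving all the weight of block $j$ onto $z$ affects only its $n_j$ minority members, and gives $i$ a value of at least $W_j$. Applying (1) to this policy yields $W_j/V_i\le n_j$. These three bounds imply

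$$\frac1{V_i}\le\frac{2mn_j}{M_j+1}.$$

Summing over the minority bounds the left side of (5) at $z=0$ by $2mY$. So $Y<1/2$ forces $w_0^\star=0$.

**This event is likely.** Let $x=\alpha/J$ and $y=(1-\alpha)/J$. We use the bound $\mathbb E[1/(1+\mathrm{Bin}(\ell,y))]\le1/((\ell+1)y)$. Conditioning on one, or two, specified members being minority members of block $j$ gives

$$\mathbb E\frac{n_j}{M_j+1}\le\frac xy,\qquad\mathbb E\frac{n_j(n_j-1)}{M_j+1}\le\frac{mx^2}y.$$

Since $x/y\le1/(9J)$ and $mx\le1/10$, we have $\mathbb E[Y]\le11/90<1/8$. Hence $Y<1/2$ with probability at least $3/4$.

**The blocking group.** On this event, every mixture $w$ of a Nash policy and the default has $w_0\le1/(Jb)$. At least half of the block outcomes have weight at most $2/(Jb)$. The minority agents with these private outcomes form a group of mass at least $1/(20J)$, and each has value at most $3/(Jb)$. Outcome $0$ gives each of them value one. Because $b>60c$, this group blocks $w$ by a factor $c$. ∎

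## C Proof of Theorem 6

Let $\lambda=40p$, and restrict all vectors to the coordinates in $\mathcal Z$. The phantoms make the log-welfare strictly concave. Every Nash policy below is therefore unique and has positive coordinates. Sums indexed by $i$ include the phantoms, and we call the other agents *real*. The norm $\|\cdot\|$ is Euclidean.

**Reduction to one coordinate.** For $z\in\mathcal Z$, define

$$\Sigma_z=\sum_i\frac{r_i(z)}{\langle r_i,\hat q\rangle},\qquad R_z=\frac m{\Sigma_z}\,\mathbb E_{r\sim\mu}\left[\frac{r(z)}{\langle r,\hat q\rangle}\right].$$

By (1), $\sum_zu_z\Sigma_z\le m+\lambda SA$ for all $u\in\mathcal Q$. Since $u\ge0$,

$$\mathrm{PF}(\hat q)\le\Big(1+\frac{\lambda SA}m\Big)\max_zR_z.$$

It suffices to prove $\mathbb E[R_z^p]\le2$ for a fixed $z$.

**Leaving out $p$ agents.** Draw $m+p$ real agents, and let $q$ be their Nash policy with the phantoms included. For an ordered tuple $I$ of $p$ distinct real agents, let $q^I$ be the Nash policy after removing $I$. Put

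$$a_i=\frac{r_i(z)q_z}{\langle r_i,q\rangle}\in[0,1],\qquad\Lambda=\sum_ia_i,\qquad y_i=\frac{\langle r_i,q^I\rangle}{\langle r_i,q\rangle}-1.$$

The phantoms contribute exactly $\lambda$ to $\Lambda$. Of these quantities, only $y$ depends on $I$. Define

$$f(I)=\prod_{j\in I}\frac{a_j/(1+y_j)}{\sum_{i\notin I}a_i/(1+y_i)}.$$

Expand the $p$-th power in $R_z^p$ using $p$ independent fresh agents. By exchangeability,

$$\mathbb E[R_z^p]=\frac{m^p\,m!}{(m+p)!}\ \mathbb E\sum_If(I)\le\mathbb E\sum_If(I).$$

We show that $\sum_If(I)\le2$ for every realization.

**The effect of removing $I$.** Consider the linear space of vectors $(\langle r_i,x\rangle/\langle r_i,q\rangle)_i$ with $x\in\mathbb R^{\mathcal Z}$. It contains $y$. Let $\Pi$ be the orthogonal projection onto it.

Each entry of a vector in this space is a convex combination of its phantom entries, and each phantom entry occurs $\lambda$ times. So its largest absolute entry is attained at $\lambda$ phantoms or more. In particular, $\|\Pi e_j\|^2=(\Pi e_j)_j\le\|\Pi e_j\|/\sqrt\lambda$, which gives

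$$\|\Pi e_j\|^2\le1/\lambda. \tag{6}$$

Apply (1) at $q$ and at $q^I$. This gives $\sum_iy_i\le0$ and $-\sum_{i\notin I}y_i/(1+y_i)\le0$. Add them and write $M=\sum_{j\in I}\Pi e_j$ to obtain

$$\sum_{i\notin I}\frac{y_i^2}{1+y_i}\le-\sum_{j\in I}y_j=-\langle y,M\rangle. \tag{7}$$

Let $s=\|y\|_\infty$. By (7), $\lambda s^2/(1+s)\le ps$, so $s\le1/39$. Also,

$$\sum_{j\in I}y_j^2\le ps^2\le\frac1{40}\sum_{i\notin I}y_i^2.$$

Using (7) again gives $\|y\|^2\le\frac{41}{40}\cdot\frac{40}{39}\|y\|\,\|M\|$. Hence $\|y\|\le1.1\|M\|$.

**Bounding one term.** Since $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$,

$$\prod_{j\in I}\frac1{1+y_j}\le\exp\Big(\|y\|\,\|M\|+\frac{\|y\|^2}{40}\Big).$$

Let $\Lambda'=\sum_{i\notin I}a_i$, so that $\Lambda'\ge\Lambda-p\ge\frac{39}{40}\Lambda$. Two applications of Cauchy–Schwarz, with $a_i^2\le a_i$, give

$$\sum_{i\notin I}\frac{a_i}{1+y_i}\ge\frac{(\Lambda')^2}{\sum_{i\notin I}a_i(1+y_i)}\ge\frac{\Lambda'}{1+\|y\|/\sqrt{\Lambda'}}.$$

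We also have $(\Lambda/\Lambda')^p\le e^{p^2/\Lambda'}$ and $p\|y\|/\sqrt{\Lambda'}\le\|y\|^2/2+p^2/(2\Lambda')$. Combining these estimates yields

$$f(I)\le\exp\Big(2\|M\|^2+\frac{2p^2}\Lambda\Big)\prod_{j\in I}\frac{a_j}\Lambda. \tag{8}$$

**Summing the terms.** Let $\theta\in[2,3]$, and let $U$ be a sum of at most $p$ vectors of the form $\Pi e_j$, with repetitions allowed. By (6), $|U_j|=|\langle U,\Pi e_j\rangle|\le1/40$, so $e^{2\theta U_j}\le1+12|U_j|$. Therefore

$$\begin{aligned}
\sum_{j\text{ real}}\frac{a_j}\Lambda e^{\theta\|U+\Pi e_j\|^2}
&\le e^{\theta\|U\|^2+3/\lambda}\Big(1-\frac\lambda\Lambda+\frac{12\|U\|}{\sqrt\Lambda}\Big)\\
&\le\exp\Big(\big(\theta+\tfrac1p\big)\|U\|^2+\frac3\lambda-\frac{4p}\Lambda\Big).
\end{aligned}\tag{9}$$

The first line uses $\sum_ja_j|U_j|\le\sqrt\Lambda\,\|U\|$. The second uses $12\|U\|/\sqrt\Lambda\le\|U\|^2/p+36p/\Lambda$.

Sum the right side of (8) over all $p$-tuples of real agents, now allowing repetitions. Apply (9) to one index at a time, with $\theta=2,2+1/p,\dots,3-1/p$. We obtain

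$$\sum_If(I)\le\exp\Big(\frac{2p^2}\Lambda+\frac{3p}\lambda-\frac{4p^2}\Lambda\Big)\le e^{3/40}<2.$$

This proves the moment bound. For the stated $p$ and $m$, Markov's inequality gives $\mathrm{PF}(\hat q)\le(1+\varepsilon/3)e^{\varepsilon/3}\le1+\varepsilon$ with probability at least $1-\delta$. ∎

## D Proof of Theorem 7

**The population.** Set

$$K=17c,\qquad t=\lceil\sqrt{\ln m}\rceil,\qquad J=\lceil Km^{1+1/t}\rceil,\qquad b=1+\lceil8K^{t+1}\ln(JK)\rceil.$$

For a suitable $C$ depending only on $c$, we have $Jb\le m\exp(C\sqrt{\ln m})\le d$. Form $J$ disjoint blocks of $b$ outcomes. In each block, choose one *planted* outcome uniformly and independently.

An agent picks a uniform block and rewards its planted outcome. She rewards each other outcome of that block independently with probability $1/K$.

**The panel does not locate a planted outcome.** The probability that some block has more than $t$ panel members is at most $m^{t+1}/J^t\le1/K$.

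Let $I_j$ be the set of outcomes in block $j$ that all its panel members reward. Condition on the numbers of members, and suppose each is at most $t$. Then $|I_j|-1$ is binomial with mean at least $8K\ln(JK)$. By the Chernoff bound, $|I_j|<K$ has probability at most $1/(JK)$. Overall, with probability at least $1-2/K$, every $I_j$ has size at least $K$.

Given the panel, the planted outcome of block $j$ is uniform on $I_j$. So the expected total weight that the rule puts on planted outcomes is at most $3/K$. Fix a choice of planted outcomes for which this bound holds.

**The blocking group.** A planted outcome has average reward $1/J$ in the population, and any other outcome has average reward at most $1/(KJ)$. The average value under $\mathbb E[\hat q]$ is therefore at most $4/(KJ)$. At least half of the population then has value at most $8/(KJ)$.

The uniform distribution on planted outcomes gives every agent value $1/J$. Since $K>16c$, this half of the population blocks $\mathbb E[\hat q]$ by a factor $c$. ∎
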